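# A memory frontier for entire forgetting curves

Claude

*Autonomous unpublished manuscript*

## Abstract

A synapse must serve recent and remote memories with the same molecular states. Lahiri and Ganguli bounded the memory curve of an $M$-state Markov synapse one age at a time, and asked what can be achieved at many ages at once. We answer this for every nonincreasing target curve. The least number of states that sustains the curve is determined up to universal constant factors in state count and amplitude. The answer contains a new constraint: at timescales below $4^{-j}M^2$, a synapse that is also working at that timescale can combine only about $j$ timescales in quadrature. This constraint can raise the required number of states polynomially. Among curves of area $A$, energy $\epsilon^2$ and duration at most $A^2$, the hardest need $A^{1+\exp(-\Theta(\epsilon^{-2}))}$ states. Our bounds hold without detailed balance, and are attained by models built from counters.

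## 1 Introduction

Synapses with few distinguishable strengths forget quickly, because each new memory overwrites older ones [1]. Hidden internal states slow this loss, as the cascade [2] and serial [3] models show. Those two models distribute their signal very differently across the ages of a memory. A general theory should say which distributions are possible, and how many states each one costs.

Lahiri and Ganguli [4] began such a theory. For $N$ synapses with $M$ states, they bounded the initial signal-to-noise ratio by $\sqrt N$ and the area under the memory curve by $\sqrt N(M-1)$. From these they derived an envelope of order $\sqrt N\min(1,M/t)$. They left open its tightness at early times, and the analysis of models that perform well at several times.

Benna and Fusi [5] later observed that bounded weights call for a square-integrable memory curve. They realized a curve of order $(t\log T)^{-1/2}$ up to time $T$ with about $\frac12\log_2T$ multilevel variables. For a related recall task, [6] shows that decay $a/\sqrt t$ can persist for at most $M^{1/(2a^2)}$ steps, and constructs a memory with this critical decay. The memory needed to follow a single long sum of random inputs is studied in the streaming coin problem [7].

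These results suggest that area and square integrability might be the only limits on a curve of moderate duration. Are they? If not, how do timescales compete for states?

Here we find a further limit, and show that it completes the picture up to constants. The main result is Theorem 5 in §4, and its central ingredient is Theorem 2 in §3.2. The supplementary material contains the full proofs of Theorems 1–4.

## 2 Overall framework: synaptic models and the curves they sustain

We use the models of [4]. A model has at most $M$ states ($M\ge2$), weights $w_i=\pm1$, stochastic matrices $\mathbf M^{\rm pot},\mathbf M^{\rm dep}$, and event fractions $f^{\rm pot}+f^{\rm dep}=1$. The matrix $P=f^{\rm pot}\mathbf M^{\rm pot}+f^{\rm dep}\mathbf M^{\rm dep}$ is irreducible, with stationary distribution $\pi$. Put $W=P-I$, and measure time so that plasticity events have rate one. The memory curve of [4, Eq. (3)] is $\sqrt N S(t)$, where

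$$S(t)=2f^{\rm pot}f^{\rm dep}\,\pi(\mathbf M^{\rm pot}-\mathbf M^{\rm dep})e^{tW}w .$$

A *target* is a nonincreasing function $g:[0,\infty)\to[0,\infty)$. A model *sustains* $g$ if $S(t)\ge g(t)$ wherever $g(t)>0$. Equivalently,

$$g\le S_*,\qquad S_*(t)=\max\Big(0,\ \min_{s\le t}S(s)\Big).$$

Let $\mathsf M(g)$ be the least $M$ for which some model sustains $g$, or $\infty$ if none does. The *area* of $g$ is $\int g$, and its *energy* is $g(0)^2+\int g^2$.

Throughout, $c$, $C$ and the constants in $\lesssim$ are positive and universal. The norm $\|\cdot\|$ is the $L^2$ norm in the stationary state.

Let $(X_u)_{u\in\mathbb Z}$ be the stationary chain with transition matrix $P$. On its edges define

$$\xi(i,i')=2f^{\rm pot}f^{\rm dep}(\mathbf M^{\rm pot}-\mathbf M^{\rm dep})_{ii'}/P_{ii'} .$$

For a set of states $U$, the inputs received in $U$ are represented by

$$\omega_u=1_U(X_{u-1})\,\xi(X_{u-1},X_u).$$

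These are martingale differences with $|\omega_u|\le2$. Put $\psi_U(f)=\mathbb E[\omega_0f(X_0)]$, omitting $U$ when it is the whole state space. Then $S(t)=\psi(e^{tW}w)$. We also write

$$m_f(i)=\sum_{i'}P_{ii'}|f(i')-f(i)|,\qquad \mathcal E(f)=\mathbb E\big(f(X_1)-f(X_0)\big)^2 .$$

Since $\omega_0$ has conditional mean zero,

$$|\psi_U(f)|\le2\sum_{i\in U}\pi_im_f(i).\tag{1}$$

## 3 Upper bounds on sustained memory

We derive two constraints. The first governs ages beyond $M^2$, and the second governs earlier ages.

### 3.1 Bounding area and the number of timescales

Define

$$\mathcal A_M(g)=\inf\Big\{\sum_{a=1}^M\mathcal I_a\tau_a:\ \mathcal I_a\ge0,\ \tau_a>0,\ g(t)\le\sum_{a=1}^M\mathcal I_ae^{-t/\tau_a}\text{ for all }t\Big\}.$$

**Theorem 1.** *Every model with at most $M$ states has $\mathcal A_{CM}(S_*)\le CM$.*

Suppose $g$ vanishes after time $T\ge2$. Covering $[0,1]$ and each interval $[4^l,4^{l+1}]$ by one exponential gives

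$$\int g\le\mathcal A_M(g)\lesssim g(0)+\int g\qquad\text{when }M\ge C\log T.\tag{2}$$

So, except at exponentially long ages, Theorem 1 is the area bound of [4] up to a constant.

### 3.2 The cost of holding information at many timescales

For $l\ge1$, let

$$Z_l=2^{-l}\sum_{4^{l-1}\le u<4^l}\omega_{-u},\qquad \beta^U_l(i)=\mathbb E[Z_l\mid X_0=i].$$

The number $\|\beta_l^U\|^2\le4\pi(U)$ measures what the present state knows about inputs received in $U$ about $4^l$ events ago.

The standard exponential-moment argument behind the level-one inequality (see [8]) gives $\sum_l\|\beta^U_l\|^2\lesssim\log M$. We show that if the states in $U$ move a variable with relaxation time $T$, then $\log\sqrt T$ of this budget is already spent.

**Theorem 2.** *Let $T=4^{l_0}$ and $L\ge4$. Suppose that $\mathcal E(\varphi)\le1$, that $\|W\varphi\|_\infty\le T^{-1/2}$, and that $m_\varphi\ge(2\log_2L)^{-2}$ on $U$. Then every $E\subset\{1,\dots,l_0\}$ with $|E|\le L$ satisfies*

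$$\sum_{l\in E}\|\beta_l^U\|^2\le C\pi(U)\log\Big(2+\frac M{\sqrt T}\Big)+CL^{1-c}.$$

The proof embeds $\varphi(X_u)$ in a Brownian motion. A visit to a given state pins that motion near a given level, which has probability of order $T^{-1/2}$. A bias in the recent inputs costs a further factor in probability. The main work is to show that these two costs multiply.

### 3.3 Bounding the signal across timescales

Call a set $F$ of positive integers *admissible* if $|F|\le\min F$. These sets were introduced by Schreier [9]. For a finite sequence $a$, define

$$\|a\|_{\mathcal S}=\inf\Big\{\sum_\mu\|a^\mu\|_2:\ a=\sum_\mu a^\mu,\ \text{each }a^\mu\text{ has admissible support}\Big\}.$$

By duality,

$$\|a\|_{\mathcal S}=\sup\Big\{\sum_ja_jy_j:\ \sum_{j\in F}y_j^2\le1\text{ for all admissible }F\Big\}.\tag{3}$$

Let $n=\lceil\log_2M\rceil$. We say that the timescale $4^{n-j}$ has *depth* $j$, and set

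$$\mathcal B_M(g)=g(0)+\Big\|\big(2^{n-j}g(4^{n-j})\big)_{j=1}^n\Big\|_{\mathcal S}.$$

**Theorem 3.** *Every model with at most $M$ states has $\mathcal B_M(S_*)\le C$.*

Admissible sets appear because a synapse that works at depth $j$ has only about $j$ bits left for faster timescales. Replacing $\|\cdot\|_{\mathcal S}$ by the smaller norm $\|\cdot\|_2$ would give only an energy bound. As an explicit consequence, the choice $y_j=j^{-1/2}$ in (3) gives

$$\int_1^{M^2}\frac{S_*(t)\,dt}{\sqrt{t\log(eM^2/t)}}\le C.$$

## 4 The frontier of memory curves

Up to constants, there are no other constraints.

**Theorem 4.** *If $\mathcal A_M(g)\le M$ and $\mathcal B_M(g)\le1$, then some model with at most $CM$ states and $f^{\rm pot}=\frac12$ has $S(t)\ge g(t)/C$ for all $t$.*

At early ages the model uses binary counters that record the direction of the last carry at selected digits. At late ages it uses one counter whose outcome is held for a random time.

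**Theorem 5 (the frontier).** *Let $\mathsf F(g)$ be the least $M\ge2$ with $\mathcal A_M(g)\le M$ and $\mathcal B_M(g)\le1$, or $\infty$ if there is none. For every target $g$,*

$$C^{-1}\,\mathsf F(g/C)\ \le\ \mathsf M(g)\ \le\ C\,\mathsf F(Cg).$$

*Proof.* For the left inequality, apply Theorem 1, and then Theorem 3 with $CM$ in place of $M$. The right inequality is Theorem 4. ∎

For $g=\theta1_{[0,t]}$ we have $\mathcal A_M(g)\asymp\theta t$ and $\mathcal B_M(g)\asymp\theta(1+\min(\sqrt t,M))$. Hence the largest signal that $M$ states can sustain until age $t$ has order $\min(1,t^{-1/2},M/t)$. For bounded $M$, a two-state synapse attains this order. It lies below the envelope of [4] by an unbounded factor when $1\ll t\ll M^2$.

The competition between timescales appears for more general targets.

**Corollary 6.** *Fix a sufficiently small $\epsilon>0$, and let $A$ be large in terms of $\epsilon$. Among targets that vanish after time $A^2$ and have area at most $A$ and energy at most $\epsilon^2$,*

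$$A^{1+\exp(-C/\epsilon^2)}\ \le\ \max_g\mathsf M(g)\ \le\ A^{1+\exp(-c/\epsilon^2)}.$$

*Proof.* Put $n_0=\lfloor\log_2A\rfloor$, $J=\lceil2^{-K}n_0\rceil$ and $M=2^{n_0+J}$, where $K\ge1$ will depend only on $\epsilon$.

For the upper bound, the sequence in $\mathcal B_M(g)$ has $\ell^2$ norm $O(\epsilon)$ and is supported on depths $J,\dots,n_0+J$. This range meets $O(K)$ of the admissible sets $[2^k,2^{k+1})$. Thus $\mathcal B_M(g)\lesssim\epsilon\sqrt K$, while (2) gives $\mathcal A_M(g)=o(M)$. Take $K=c/\epsilon^2$ and apply Theorem 5.

For the lower bound, let

$$g=c\epsilon\,2^{-l}\big(K(n_0-l)\big)^{-1/2}\quad\text{on }(4^{l-1},4^l],\qquad 0\le l\le n_0-J.$$

Extend $g$ constantly back to time zero, and by zero afterwards. This target meets the stated conditions. Testing (3) with $y_j=j^{-1/2}$ gives

$$\mathcal B_M(g)\gtrsim\epsilon K^{-1/2}\sum_{j=J}^{n_0}\frac1j\gtrsim\epsilon\sqrt K .$$

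For $K=C/\epsilon^2$, Theorem 3 forces $\mathsf M(g)>M$. ∎

The curve of Benna and Fusi does not pay this extra cost.

**Corollary 7.** *Fix a sufficiently small $\epsilon>0$, and let $g(t)=\epsilon\,((1+t)\log T)^{-1/2}1_{[0,T]}(t)$. Then $\mathsf M(g)=\Theta_\epsilon(\sqrt{T/\log T})$ as $T\to\infty$.*

*Proof.* The area gives the lower bound. For $M=\lceil\sqrt{T/\log T}\rceil$, (2) gives $\mathcal A_M(g)\lesssim\epsilon M$. Splitting the depths into dyadic ranges gives $\mathcal B_M(g)\lesssim\epsilon(\log T)^{-1/2}\sum_{2^k\le n}2^{k/2}\lesssim\epsilon$. Apply Theorem 5. ∎

## 5 Discussion

We have replaced a bound at one age by a description of all sustainable forgetting curves. In summary:

- (a) Working at timescale $T$ uses up $\log\sqrt T$ of the information budget available to faster timescales.
- (b) This competition, together with a covering form of the area bound, determines the cost of every target up to universal constants.
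- (c) At every small fixed energy, that cost can exceed the area by a power.
- (d) The inverse square root curve needs only as many states as its area requires, up to a constant.

Our proofs do not use the envelope of [4]. Its derivation treats eigenmode coefficients as nonnegative, which they need not be. Indeed, §S4.2 gives models that exceed its late-time constant by a factor approaching $e$.

Our constants are not optimized, and we do not describe transient peaks of $S$ above $S_*$. Counting states also ignores how easily a model can be built from molecules. It would be useful to know how the frontier moves when transitions must be local reactions among a few components.

---

# Supplementary material

## S1 Covering by exponentials: proof of Theorem 1

### S1.1 Area over an interval

Fix a function $f$ and a state $i$. By convexity, $W|f-f(i)|\ge-|Wf|$ everywhere. At $i$ the left side equals $m_f(i)$. Since $\pi W=0$, it follows that $\pi_im_f(i)\le\|Wf\|_\infty$.

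Take $f=\int_a^be^{tW}w\,dt$, for which $\|Wf\|_\infty\le2$. Then (1) gives $|\int_a^bS|\le4M$. Consequently, for any nonnegative nonincreasing $h$,

$$\Big|\int_a^\infty hS\Big|\le4M\,h(a).\tag{4}$$

### S1.2 Quiet scales

Assume $S(0)>0$, since otherwise $S_*=0$. Let $T_0\le\infty$ be the first zero of $S$, and consider only scales $l\ge0$ with $4^l\le T_0$. The Laplace transform $\hat S$ is rational, of degree at most $M$. Put

$$\lambda_l=4^{-l},\qquad\alpha_l=\lambda_l|\hat S'(\lambda_l)|=\Big|\int_0^\infty\lambda_lte^{-\lambda_lt}S(t)\,dt\Big|.$$

Using positivity before $T_0$ and (4) after it,

$$\sum_l\alpha_l\lesssim\int_0^{T_0}S+M\sum_l\lambda_lT_0e^{-\lambda_lT_0}\lesssim M.\tag{5}$$

Terms arising from times after $T_0$ are absent when $T_0=\infty$.

List the $O(M)$ nonzero zeros and poles $z_\mu$ of $\hat S'$, with multiplicity. Call $l$ *quiet* if

$$\sum_\mu\min\big(|z_\mu|/\lambda_l,\ \lambda_l/|z_\mu|\big)<\tfrac14 .$$

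Summing the left side over $l$ shows that only $O(M)$ scales are not quiet. For quiet $l$, factoring $\hat S'$ gives $|\hat S'(z)|\lesssim|\hat S'(\lambda_l)|$ on the circle $|z|=\lambda_l$. So $\hat S$ varies by $O(\alpha_l)$ on that circle.

Let $l_1,\dots,l_2$ be consecutive quiet scales, and let $4^{l_1+2}\le t\le4^{l_2}$. The annulus $\lambda_{l_2}\le|z|\le\lambda_{l_1}$ contains no pole of $\hat S$. Put $\lambda=\lambda_{l_1}/4$ and $k=\lfloor\lambda t/2\rfloor\ge2$.

Let $\gamma$ be the Gamma density of shape $k$ and rate $\lambda$. Its mean is at most $t/2$, so it has at least half its mass in $[0,t]$ and decreases after $t/2$. In particular $\gamma(T_0)\le2/T_0$. By (4),

$$\tfrac12S_*(t)-\frac{8M}{T_0}\le\int\gamma S=-\operatorname*{Res}_{z=\lambda}\ \hat S(z)(1-z/\lambda)^{-k}.$$

Write the residue as the difference of the integrals over the two boundary circles. Since $k\ge2$, we may subtract a constant from $\hat S$ separately on each circle. The factor $|1-z/\lambda|^{-k}$ is at most $3^{-k}$ on the outer circle and $O(1)$ on the inner one. Hence

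$$S_*(t)\lesssim\frac M{T_0}e^{-t/T_0}+\alpha_{l_2}\lambda_{l_2}e^{-\lambda_{l_2}t}+\alpha_{l_1}\lambda_{l_1}e^{-c\lambda_{l_1}t}.$$

Apply this to each of the $O(M)$ maximal quiet runs, letting $l_2\to\infty$ for an infinite run. The first term is common to all runs. By (5), the total area used is $O(M)$.

The remaining times before $T_0$ lie in $[0,1]$ and in $O(M)$ intervals $[4^l,4^{l+1}]$. Cover these by $eS(0)e^{-t}$ and $e^4S_*(4^l)e^{-t/4^l}$. Their total area is $O(1+\int S_*)=O(M)$. ∎

## S2 Information at many timescales: proof of Theorem 2

### S2.1 Tools and parameters

Besides standard martingale theory and the maximal ergodic theorem, we use four known facts.

* **Embedding [10].** Let $\mu,\mu'$ be finitely supported laws with equal means, such that $\int|x-y|\,d\mu(x)\le\int|x-y|\,d\mu'(x)$ for all $y$. Brownian motion started from $\mu$ can be stopped with law $\mu'$ by finitely many successive exits from bounded intervals.
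* **Variation [11].** The averages $a_u$ of the first $u$ terms of an integrable stationary sequence satisfy $\mathbb P(\sup_u|a_u|+V_3>\lambda)\lesssim\mathbb E|a_1|/\lambda$. Here $V_3$ is the supremum of $(\sum_p|a_{u_{p+1}}-a_{u_p}|^3)^{1/3}$ over increasing sequences $(u_p)$.
* **Bridge [12].** For a Brownian motion $B$ and a fixed $t$, the process $B_s-\int_0^s\frac{B_t-B_x}{t-x}dx$, $s<t$, is a Brownian motion in the filtration enlarged by $B_t$.
* **Square function.** For a stationary $L^2$ process, the squared $L^2$ distances between consecutive averages of lengths $x,4x,4^2x,\dots$ sum to at most $C$ times its second moment. This follows from the spectral theorem.

Put

$$K=L^\kappa,\qquad\eta=K^{-6},\qquad\varepsilon=\eta^{C_0}.$$

We choose $C_0$ large and then $\kappa$ small. Exponents written $O(1)$ depend on neither choice. We may assume that $L$ is large and that $E$ and $U$ are nonempty, so $T\ge4$. Write $\beta_l=\beta_l^U$, and let $D_l$ be the fraction of $X_{-1},\dots,X_{-2\cdot4^l}$ that lie in $U$.

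### S2.2 Embedding the slow variable

We add killing to the chain. From state $i$:

* with probability $(1-1/T)P_{ii'}$, move to $i'$ with displacement $\varphi(i')-\varphi(i)$;
* with probability $1/T$, die with displacement $-(T-1)(W\varphi)(i)$.

An arbitrarily small generic perturbation of $\varphi$ makes the displacements from each state distinct. It weakens the hypotheses by at most a factor of two.

The displacement $\Delta$ has mean zero, and its second moment is at most $\sum_{i'}P_{ii'}(\varphi(i')-\varphi(i))^2+4$. For $i\in U$ we have $\mathbb E|\Delta|\ge2\eta$. Therefore

$$\mathbb E|\Delta-y|\ge\max(|y|,2\eta-|y|)\ge\max(|y|,\eta).$$

So $\Delta$ can be embedded in Brownian motion, with every step from $U$ beginning with an exit from $(-\eta,\eta)$.

Concatenating these steps from $X_0\sim\pi$ gives a Brownian motion $B$ and stopping times $\tau_u$, with $B_{\tau_u}=\varphi(X_u)$ until death. Call this law $\mathbf P$. The chain is a function of $X_0$ and $B$.

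Set $\omega_u=0$ at and after death, which preserves its zero conditional mean. Martingale representation within each step gives

$$\omega_u=\int_{\tau_{u-1}}^{\tau_u}h_s\,dB_s .$$

The integral of $h^2$ over a step has conditional mean at most $4\cdot1_U(X_{u-1})$. Its second moment is bounded, by the Burkholder–Davis–Gundy inequality.

Conditioned on survival, the steps form a stationary sequence whose states follow $P$. We extend this sequence backwards when needed. The duration of a step and its integral of $|h|$ both have mean $O(1)$.

We now define a measure $Q$ that samples a visit to $U$. Choose $\nu$ uniformly in $\{T,\dots,2T-1\}$ and $v$ uniformly in $[0,\eta^2]$. Restrict $\mathbf P$ to the event that

* the chain survives $\nu$ steps and $X_\nu\in U$;
* $B$ stays within $\eta$ of $\varphi(X_\nu)$ during $[\tau_\nu,\tau_\nu+\eta^2]$.

Divide by $(1-1/T)^\nu c_0$, where $c_0$ is the probability that Brownian motion stays in $(-1,1)$ for unit time. Put $\tau=\tau_\nu+v$.

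Given $\nu$, the density of $Q$ with respect to $\mathbf P$ is bounded. Under $Q$, the first $\nu$ steps have the stationary law restricted to $X_\nu\in U$. So $Q$ has mass $\pi(U)$. We write $Q[\cdot]$ for integrals, and compute $Z_l$ and $D_l$ backwards from step $\nu$.

The intervals $[\tau_\nu,\tau_\nu+\eta^2]$ that occur for different $\nu$ lie in different steps. Thus, for nonnegative random fields $\Theta$,

$$Q[\Theta(X_\nu,\tau)]\lesssim\frac1{T\eta^2}\sum_i\int_0^\infty\mathbf E\big[\Theta(i,t);\,|B_t-\varphi(i)|\le1\big]dt,\tag{6}$$

$$Q[\Theta(\tau)]\lesssim\frac1{T\eta^2}\int_0^\infty\mathbf E\,\Theta(t)\,dt.\tag{7}$$

### S2.3 Regularity of the Brownian clock

Let $\bar\sigma_u$, $\bar\rho_u$ and $\bar q_u$ be the averages, over the last $u$ steps up to step $\nu$, of the duration, of $\int h\,ds$ and of $\int h^2ds$. Let $\mathcal G$ be the event that:

1. the sequence $(\bar\sigma_u,\bar\rho_u)_{u\le\nu}$ has supremum norm and 3-variation at most $1/\eta$;
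2. whenever $\varepsilon^{-3}\le4^l\le T/2$,
$$D_l\ge\eta/2,\qquad\bar\sigma_{2\cdot4^l}\ge\eta^2D_l-\varepsilon,\qquad\bar q_{2\cdot4^l}\le4D_l+\varepsilon .$$

We claim that $Q(\mathcal G^c)\lesssim\eta$. The variation inequality handles condition 1.

For the bound on $D_l$, apply the maximal ergodic theorem to $\eta-1_U$. It shows that, with probability at most $\eta$, the current state is in $U$ while some backward average of $1_U$ is below $\eta$.

For the other two bounds, note that the initial exit in a step from $U$ has mean duration $\eta^2$ and bounded variance. Chebyshev's inequality for martingale sums under $\mathbf P$ then bounds each failure probability by $C\varepsilon^{-2}4^{-l}$. These sum to $O(\varepsilon)$, which proves the claim.

Work on $\mathcal G$. Starting with $u=1$, declare a new *breakpoint* whenever $(\bar\sigma_u,\bar\rho_u)$ has moved by more than $\varepsilon$ since the previous one. There are at most $1+(\varepsilon\eta)^{-3}$ breakpoints.

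Call $l\in E$ *good* if $\varepsilon^{-3}\le4^l\le\varepsilon T$ and $[\varepsilon4^l,4^l/\varepsilon]$ contains no breakpoint. All but $O(R)$ elements of $E$ are good, where

$$R=(\varepsilon\eta)^{-3}\log L .$$

For good $l$, round the value at the preceding breakpoint to $(\sigma_l,\rho_l)\in\varepsilon\mathbb Z^2$. Then

$$|\bar\sigma_u-\sigma_l|,\ |\bar\rho_u-\rho_l|\le2\varepsilon\qquad(\varepsilon4^l\le u\le4^l/\varepsilon).\tag{8}$$

The *profile* is the set of good scales together with these values. Between two breakpoints it is specified by an interval of $E$ and one grid point. So there are $e^{O(R)}$ possible profiles.

Conditions 1 and 2, together with $\bar\rho_u^2\le\bar\sigma_u\bar q_u$, give

$$\frac{\eta^3}4\le\sigma_l\le\frac2\eta,\qquad\frac{\rho_l^2}{\sigma_l}\le4D_l+\eta^{-O(1)}\varepsilon,\qquad\tau\le\frac{3T}\eta.\tag{9}$$

Put $s_l=\sigma_l4^l$ and $I_l=[\tau-s_l,\ \tau-s_l/4]$. For good scales $l<l'$,

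$$s_l\le\tau/2,\qquad s_{l'}\ge4s_l.\tag{10}$$

The first inequality holds for every good $l$, by (8). For the second, either $\sigma_l=\sigma_{l'}$, or a breakpoint intervenes and $4^{l'-l}\ge\varepsilon^{-2}$. In particular, the intervals $I_l$ have disjoint interiors.

### S2.4 Splitting the input along a bridge

For good $l$, define

$$b_s=\frac{B_\tau-B_s}{\tau-s},\qquad Y_l=2^{-l}\int_{I_l}h_s\,(dB_s-b_s\,ds),\qquad Y_l'=2^{-l}\frac{\rho_l}{\sigma_l}\int_{I_l}b_s\,ds .$$

A stochastic integral over a random interval means the increment of the process $\int_0^\cdot h\,dB$. We claim that

$$Q\big[\,|Z_l-Y_l-Y'_l|;\ \mathcal G,\ l\text{ good}\big]\le\eta^{-O(1)}\varepsilon^{1/16}.\tag{11}$$

By (8), the endpoints of $I_l$ fall within $O(\varepsilon\eta^{-3}4^l)$ steps of steps $\nu-4^l$ and $\nu-4^{l-1}$. Given $\nu$, these two ranges of steps are deterministic. Doob's inequality under $\mathbf P$ shows that replacing $Z_l$ by $2^{-l}\int_{I_l}h\,dB$ costs $\eta^{-O(1)}\varepsilon^{1/2}$.

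It remains to bound $2^{-l}\int_{I_l}h'b\,ds$, where $h'=h-\rho_l/\sigma_l$. The interval $I_l$ lies within the last $2\cdot4^l$ steps. Over those steps, $\int h'^2\le\eta^{-O(1)}4^l$.

By (8), the integral of $h'$ between any two step endpoints in $I_l$ is at most $\eta^{-O(1)}\varepsilon4^l$ in absolute value. Also by (8), each step meeting $I_l$ lasts $O(\varepsilon4^l)$. Applying Cauchy–Schwarz to incomplete steps gives

$$\Big|\int_Ih'\,ds\Big|\le\eta^{-O(1)}\varepsilon^{1/2}4^l\qquad\text{for every interval }I\subset I_l .$$

Let $\Lambda$ be the Hölder-$\frac14$ seminorm of $x\mapsto2^{-l}B_{(\tau-4^lx)_+}$ on $[0,2/\eta]$. By (7) and (9), $Q[\Lambda;\mathcal G]\le\eta^{-O(1)}$.

Cut $I_l$ into $\lceil\varepsilon^{-1/4}\rceil$ equal pieces. On each piece $|b|\le\eta^{-O(1)}2^{-l}\Lambda$, and $b$ varies by at most $\eta^{-O(1)}2^{-l}\Lambda\varepsilon^{1/16}$. Freezing $b$ on each piece gives

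$$2^{-l}\Big|\int_{I_l}h'b\,ds\Big|\le\eta^{-O(1)}\Lambda\,(\varepsilon^{1/4}+\varepsilon^{1/16}).$$

This proves (11).

### S2.5 Exponential moments

Let $\theta_l$ be any functions of the state with $|\theta_l|\le K^2$. Evaluating them at $X_\nu$, put

$$\Xi=\sum_{l\text{ good}}\Big(\theta_lY_l-\tfrac12\theta_l^24^{-l}\int_{I_l}h^2ds\Big),\qquad \Xi'=\sum_{l\text{ good}}\Big(\theta_lY'_l-C\theta_l^2\frac{\rho_l^2}{\sigma_l}\Big).$$

To apply (6), replace $X_\nu$ by a fixed state $i$, replace $\tau$ by a fixed time $t$, and fix a profile satisfying (10). The intervals $I_l$ are then deterministic. We claim that

$$\mathbf E\big[e^\Xi+e^{\Xi'};\ |B_t-\varphi(i)|\le1\big]\lesssim t^{-1/2}.\tag{12}$$

By the bridge fact, $e^\Xi$ is the terminal value of an exponential supermartingale in the enlarged filtration. Its conditional mean given $X_0$ and $B_t$ is therefore at most one. Since $B_t$ has density $O(t^{-1/2})$, this handles $e^\Xi$.

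For $e^{\Xi'}$, write $Y_l'=\rho_l\sigma_l^{-1/2}G_l$, where

$$G_l=s_l^{-1/2}\int_{s_l/4}^{s_l}(B_t-B_{t-x})\frac{dx}x .$$

These variables are centered and jointly Gaussian, with covariance $O(\sqrt{s_l/s_{l'}})$ for $l\le l'$. By (10), their covariance matrix has bounded norm. So $\mathbf Ee^{\Xi'}\le1$ for a suitable $C$. They depend only on increments after time $t/2$. Given those increments, $B_t$ still has density $O(t^{-1/2})$. This proves (12).

Sum (12) over states and profiles, and integrate over $t\le3T/\eta$. By (6),

$$Q[e^\Xi+e^{\Xi'};\mathcal G]\le e^{O(R)}M/\sqrt T .$$

Put $J=\log(2+M/\sqrt T)$. Jensen's inequality and $x\log(1/x)\le1$ give

$$Q[\Xi+\Xi';\mathcal G]\le2\pi(U)J+O(R).$$

By condition 2 and (9), the terms subtracted in $\Xi+\Xi'$ at scale $l$ total at most $\theta_l^2(C_1D_l+\eta^{-O(1)}\varepsilon)$, for a universal $C_1\ge1$.

We now replace $Y_l+Y_l'$ by $Z_l$ and restore the omitted terms. Using $\|Z_l\|\le2$ and Cauchy–Schwarz, the costs are:

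* $LK^4\eta^{-O(1)}\varepsilon^{1/16}$ for the approximations, by (11);
* $O(LK^2\sqrt\eta)$ for the event $\mathcal G^c$;
* $O(K^2\sqrt{RL})$ for the scales that are not good.

With $C_0$ large and then $\kappa$ small, each of these is $O(L/K)$, and so is $R$. Put $d_l(i)=\mathbb E[D_l\mid X_0=i]$. Conditioning on the current state, we obtain

$$\sum_{l\in E}\sum_{i\in U}\pi_i\big(\theta_l\beta_l-C_1\theta_l^2d_l\big)(i)\le2\pi(U)J+O(L/K).\tag{13}$$

### S2.6 From $U$ to all states

Let $\tilde\beta_l$ be $\beta_l$ clipped to $[-K,K]$. Set

$$\theta_l=\frac{\tilde\beta_l}{2C_1(d_l+1/K)},\qquad F_l=\frac{\tilde\beta_l^2}{d_l+1/K}\le K^3 .$$

Then (13) gives

$$\sum_{l\in E}\pi(1_UF_l)\lesssim\pi(U)J+L/K.\tag{14}$$

We next replace $1_U$ by $d_l$. Let $Z_l^{(u)}$ be $Z_l$ computed at time $-u$. The Markov property gives

$$\|\beta_l(X_0)-\beta_l(X_{-u})\|^2=2\,\mathbb E\big[(Z_l-Z_l^{(u)})\beta_l(X_0)\big]\lesssim(u/4^l)^{1/2}.$$

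The same argument applies to $d_l$. Since $F_l$ is an $O(K^4)$-Lipschitz function of $(\beta_l,d_l)$,

$$\|F_l(X_0)-F_l(X_{-u})\|\lesssim K^4(u/4^l)^{1/4}.$$

Let $r=\lceil\log_2L\rceil$. Discard the scales $l\le r$, which contribute $O(\log L)$ to the sum in the theorem. Average the identity $\pi(1_UF_l)=\mathbb E[1_U(X_{-u})F_l(X_{-u})]$ over $1\le u\le2\cdot4^{l-r}$. This gives

$$|\pi(1_UF_l)-\pi(d_lF_l)|\lesssim K^4L^{-1/2}+K^3\|D_l-D_{l-r}\|.$$

The square function bound gives $\sum_{l\in E}\|D_l-D_{l-r}\|\lesssim r\sqrt L$. So, for small $\kappa$, (14) holds with $d_l$ in place of $1_U$.

Where $d_l\ge1/K$ we have $d_lF_l\ge\tilde\beta_l^2/2$. Azuma's inequality gives $\mathbb EZ_l^4\lesssim1$, so clipping loses only $O(K^{-2})$ from $\|\beta_l\|^2$.

For the remaining states, stop the martingale sum $Z_l$ after $\lfloor2\delta4^l\rfloor$ of its steps have started in $U$. This shows that $\mathbb E[Z_l^2;D_l\le\delta]\le8\delta$. Also $\mathbb P(D_l>\delta,\ d_l(X_0)<1/K)\le1/(K\delta)$. With $\delta=K^{-1/3}$,

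$$\pi\big(\beta_l^2\,1_{d_l<1/K}\big)\le\mathbb E[Z_l^2;\ d_l(X_0)<1/K]\lesssim\delta+(K\delta)^{-1/2}\lesssim K^{-1/3}.$$

Altogether, $\sum_{l\in E}\|\beta_l\|^2\lesssim\pi(U)J+LK^{-1/3}$. ∎

## S3 Signal across timescales: proof of Theorem 3

### S3.1 Averaged readouts

For $l\ge0$, let

$$\Gamma_l=4^{-l}\int_0^{4^l}e^{tW}dt,\qquad\varphi_l=2^l\Gamma_l^2w .$$

The operator $\Gamma_l^2$ averages $e^{tW}$ against a probability density on $[0,2\cdot4^l]$ that is at most $t/16^l$. Hence

$$\psi(\varphi_l)\ge2^lS_*(2\cdot4^l)\quad\text{whenever the right side is positive.}\tag{15}$$

**Lemma 8.** *We have $\|W\varphi_l\|_\infty\le2^{1-l}$ and $\sum_l\mathcal E(\varphi_l)\le3$. There are numbers $c_l\ge0$ with $\sum_lc_l^2\lesssim1$ such that, for every $U$,*

$$|\psi_U(\varphi_l)|\lesssim c_l\,b_l(U),\qquad b_l(U)^2:=2^{-l}\pi(U)+\sum_{l'\ge1}2^{-|l-l'|}\|\beta^U_{l'}\|^2\lesssim\pi(U).$$

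*Proof.* The first bound follows from $W\Gamma_l=4^{-l}(e^{4^lW}-I)$.

For the second, note that $\mathcal E(e^{tW}w)=-\frac d{dt}\|e^{tW}w\|^2$ has integral at most one. Now use convexity of $\mathcal E$ and $\sum_{l:\,2\cdot4^l\ge t}t4^{-l}\le3$.

For the third, let $\Pi$ be Poisson with mean $4^l$. Then

$$2^l\psi_U(\Gamma_lf)=\mathbb E\Big[f(X_0)\,2^{-l}\sum_{u\ge0}\mathbb P(\Pi>u)\,\omega_{-u}\Big].$$

The squared $\ell^2$ distance between $\mathbb P(\Pi>u)$ and $1_{u<4^l}$ is at most $\mathbb E|\Pi-4^l|\le2^l$. Since the $\omega_u$ are orthogonal,

$$2^l|\psi_U(\Gamma_lf)|\lesssim\|f\|\Big(2^{-l/2}\sqrt{\pi(U)}+\sum_{l'=1}^l2^{l'-l}\|\beta^U_{l'}\|\Big).$$

Put $e_l=(\Gamma_l-\Gamma_{l+1})w$. The square function bound for the continuous-time chain, followed by conditioning on its initial state, gives $\sum_l\|e_l\|^2\lesssim1$. As $\psi_U$ annihilates constants,

$$\psi_U(\varphi_l)=2^l\sum_{k\ge l}\psi_U\big((\Gamma_k+\Gamma_{k+1})e_k\big).$$

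Cauchy–Schwarz now gives the claim, with $c_l^2=\sum_{k\ge l}2^{l-k}\|e_k\|^2$. ∎

### S3.2 Sorting states by their slowest activity

Let $y_1,\dots,y_n\ge0$ satisfy the constraints in (3). We show that

$$\sum_jy_j\psi(\varphi_{n-j})\lesssim1.\tag{16}$$

Put

$$\Phi_k=\sum_{2^k\le j<2^{k+1}}y_j\varphi_{n-j},\qquad l_k=\max(0,\,n-2^{k+1}).$$

The range of summation is admissible. Lemma 8 therefore gives $\mathcal E(\Phi_k)\le3$ and $\|W\Phi_k\|_\infty\le4\cdot2^{-l_k}$.

Let $U_k$ consist of the states $i$ for which $k$ is the first index with $m_{\Phi_k}(i)\ge(k+1)^{-2}$. Put $p_k=\pi(U_k)$, so that $\sum_kp_k\le1$. By (1), the states outside $U_0\cup\dots\cup U_k$ contribute at most $2(k+1)^{-2}$ to $\psi(\Phi_k)$. It remains to bound

$$\sum_jy_j\sum_{k:\,2^k\le j}\psi_{U_k}(\varphi_{n-j}).$$

**Terms with $y_j^2>2^{-k}$.** For each $j$, apply Lemma 8 to the union of the relevant sets $U_k$. By Cauchy–Schwarz, these terms total at most a constant times

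$$\Big(\sum_kp_k\sum_{j\ge2^k,\ y_j^2>2^{-k}}y_j^2\Big)^{1/2}.$$

The inner index set has fewer than $2^k$ elements, since any $2^k$ of them would violate a constraint in (3). It is therefore admissible, and the displayed quantity is at most one.

**Terms with $y_j^2\le2^{-k}$.** Let $E_q=\{j:2^{-q-1}<y_j^2\le2^{-q}\}$. The same counting argument gives $|E_q|\le2^{q+2}$.

For $k\le q$, Theorem 2 applies with $\varphi=\Phi_k/4$, $U=U_k$, $l_0=l_k$ and $L=2^{q+2}$. Apply it to each translate $n-E_q+r$, $r\in\mathbb Z$, restricted to $[1,l_k]$. At most $2^{k+1}+|r|$ elements of the translate exceed $l_k$, and each of those contributes at most $4p_k$. Since $\log(2+M2^{-l_k})\lesssim2^k$, summing with weights $2^{-|r|}$ gives

$$\sum_{j\in E_q}b_{n-j}(U_k)^2\lesssim2^kp_k+2^{(1-c)q}.$$

Put $\bar c_q^2=\sum_{j\in E_q}c_{n-j}^2$. The terms in question total at most a constant times

$$\sum_{k\le q}\bar c_q\Big(2^{-(q-k)/2}\sqrt{p_k}+2^{-cq/2}\Big).$$

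This is $O(1)$, because $(\bar c_q)$ and $(\sqrt{p_k})$ are bounded in $\ell^2$. We have proved (16).

By (3), (15) and (16), the sequence $a'_j=2^{n-j}S_*(2\cdot4^{n-j})$ has $\|a'\|_{\mathcal S}\lesssim1$. For $j<n$ we have $2^{n-j}S_*(4^{n-j})\le2a'_{j+1}$. An admissible set shifted down by one is covered by an admissible set and a singleton, so the shift costs only a constant factor. Finally, $S_*(1)\le S_*(0)\le2$. ∎

## S4 Models that reach the frontier: proof of Theorem 4

In this section the events $x_u=\pm1$ are fair. We may use a mean weight in $[-1,1]$ at any state, by splitting it into two states and drawing its weight on entry. The memory curve is

$$S(t)=\sum_{u\ge0}e^{-t}\frac{t^u}{u!}\,\mathbb E[x_{-u}w(X_0)].\tag{17}$$

### S4.1 Counters with carry flags

**Lemma 9.** *Let $F$ be a finite set of nonnegative integers, and let $a_l\ge0$ satisfy $\sum_{l\in F}a_l^2\le1$. Some model with at most $2^{\max F+|F|+3}$ states has $S\ge0$ everywhere, and $S(t)\gtrsim a_l2^{-l}$ for all $l\in F$ and $t\le4^{l+1}$.*

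*Proof.* Put $m_l=2^{l+2}$. The model stores the running sum $z$ of the inputs modulo $m_{\max F}$, and one flag $s_l$ for each $l\in F$. The flag is set to $+1$ when $z\bmod m_l$ steps up from $m_l-1$ to $0$. It is set to $-1$ on the reverse step.

The mean weight is $\chi(\Sigma)$, where $\Sigma=\sum_la_ls_l$ and $\chi(x)$ is $x/K_0$ clipped to $[-1,1]$. The constant $K_0$ is chosen below. The flags are determined by $z$ and the past inputs, so the stationary law is unique. We keep only its support.

In the stationary state, $z$ is uniform and independent of the past inputs. Trace the counter backwards by $R_0=z$ and $R_{u+1}=R_u-x_{-u}$. Partition the integers into cells of $m_l$ consecutive points, starting at multiples of $m_l$. Let $\vartheta_l$ be the time at which $R$ first leaves its starting cell. Then $s_l=+1$ exactly when it leaves at the bottom.

Given $z$, every flag is therefore nondecreasing in every input. So all terms of (17) are nonnegative.

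*Decorrelation.* Let $\vartheta$ be a stopping time for the filtration $\mathcal F$ generated by $z\bmod m_l$ and the steps of $R$. Suppose that $|R-R_0|\le2m_l$ up to time $\vartheta$. Then

$$|\mathbb E[s_{l'}\mid\mathcal F_\vartheta]|\lesssim2^{l-l'}\qquad(l'>l).\tag{18}$$

To see this, condition also on all of $z$. The mean of $s_{l'}$ is then an affine function of $R_{\vartheta\wedge\vartheta_{l'}}$, with slope $-2/(m_{l'}+1)$, that vanishes at the center of the cell. Replacing this position by $R_0$ costs $O(m_l/m_{l'})$. Averaging over the higher digits of $z$ leaves $O(m_l/m_{l'})$, which proves (18).

Taking $\vartheta=\vartheta_l$ gives $|\mathbb Es_ls_{l'}|\lesssim2^{-|l-l'|}$.

*A pivotal event.* Fix $l$, write $m=m_l$, and let $u\le m^2$. Let $\mathcal H_0$ be the event that $\vartheta_l>u$, $x_{-u}=+1$ and $s_l=+1$. The sine eigenfunction of the killed walk gives

$$\mathbb P(\vartheta_l>u)\gtrsim\cos^u\frac\pi{m+1}\gtrsim1 .$$

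By symmetry and monotonicity, $\mathbb P(\mathcal H_0)\ge\frac14\mathbb P(\vartheta_l>u)$.

Let $\mathcal H$ be the event that $\mathcal H_0$ occurs and that, after $\vartheta_l$, the walk rises by $m-1$ before it falls by $2$. Then $\mathbb P(\mathcal H)=\frac2{m+1}\mathbb P(\mathcal H_0)$. Flipping $x_{-u}$ to $-1$ raises the later path by $2$. On $\mathcal H$, the raised path leaves the cell at the top, so $\Sigma$ falls by at least $2a_l$.

We next show that $\mathbb E[\Sigma^2\mid\mathcal H]\lesssim1$. The flags with index at most $l$ are determined by time $\vartheta_l$. Their weighted sum therefore has conditional second moment $O(1/\mathbb P(\mathcal H_0))$.

For $l<l'<l''$, apply (18) at scale $l'$, stopping at the later of $\vartheta_{l'}$ and the time at which $\mathcal H$ is decided. This gives $|\mathbb E[s_{l'}s_{l''}\mid\mathcal H]|\lesssim2^{l'-l''}$, which bounds the rest of $\Sigma$.

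For a large universal $K_0$, we thus have $|\Sigma|\le K_0-2$ on at least half of $\mathcal H$. Let $\Sigma'$ be the value of $\Sigma$ after the flip. Then

$$\mathbb E[x_{-u}w(X_0)]=\mathbb E\big[1_{x_{-u}=1}\big(\chi(\Sigma)-\chi(\Sigma')\big)\big]\ge\frac{a_l\,\mathbb P(\mathcal H)}{K_0}\gtrsim a_l2^{-l}.$$

For $t\le m^2/4$, at least three quarters of the Poisson mass in (17) lies on $u\le m^2$. ∎

### S4.2 A counter with a latch

Take states $-m,\dots,m$, with mean weight $\operatorname{sgn}z$ at $z$, and let each event move the state one step in its own direction. At $\pm m$, an outward event enters a holding phase of weight $\pm1$ with probability $1/D$, and otherwise does nothing. Such reluctant end transitions go back to [13] and to the sticky chain of [4].

The holding phase ignores the signs of events, lasts a random time $H$, and then returns to $0$. If $H$ is a mixture or a sum of $k$ exponentials with means at least one, this takes $2k$ additional states.

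**Lemma 10.** *With $V=m^2+(2m+1)D$, this model satisfies*

$$S(t)\ge\frac V{m+D}\cdot\frac{\mathbb P(H>t)}{V+\mathbb EH}.$$

*Proof.* The balance equations show that the mean time spent at $z$ in one cycle is $m-|z|+D$. These times sum to $V$, so a cycle has mean length $V+\mathbb EH$.

Multiply the signed measure $\frac12\pi(\mathbf M^{\rm pot}-\mathbf M^{\rm dep})$ by this length. The result is odd under reflection. It has mass $1$ at each $0<z<m$, mass $D$ at $m$, and mass $\frac12$ on the entrance law of the positive holding phase.

By symmetry, the mean weight started from $0$ vanishes at all times. Started from a positive state, it therefore equals the probability of not yet having reached $0$. From $z>0$, the holding phase is reached before $0$ with probability $z/(m+D)$. Hence

$$(V+\mathbb EH)\,S(t)\ge2\Big(\sum_{z=1}^{m-1}\frac z{m+D}+\frac{Dm}{m+D}+\frac12\Big)\mathbb P(H>t)=\frac{V\,\mathbb P(H>t)}{m+D}.\qquad∎$$

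This also justifies the remark in §5. Take $D=M^2$, and let $H$ be a sum of $\lfloor\sqrt M\rfloor$ independent identical exponentials with total mean $M^4$. Then $M$ states allow $m=(\frac12-o(1))M$. Lemma 10 gives $S(t)\ge(1-o(1))M^{-3}$ for all $t\le(1-o(1))M^4$. At the end of this range, the envelope of [4] is $(e^{-1}+o(1))M^{-3}$.

### S4.3 Assembling the model

Suppose that $\mathcal A_M(g)\le M$ and $\mathcal B_M(g)\le1$.

**Ages $t\ge M^2$.** Choose a cover $g\le\sum_{a\le M}\mathcal I_ae^{-t/\tau_a}$ of area at most $2M$. The function $\tau^{-1}e^{-t/\tau}$ increases in $\tau$ for $\tau\le t$. So, on this range of ages, we may raise every $\tau_a$ to at least $M^2$ while keeping $\mathcal I_a\tau_a$ fixed.

Use Lemma 10 with $m=M$ and $D=1$. Let $H$ be exponential with mean $2\tau_a$, with probability proportional to $\mathcal I_a$. Since $\mathbb EH\gtrsim V$, this component has $O(M)$ states and satisfies

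$$S(t)\gtrsim\sum_a\mathcal I_ae^{-t/(2\tau_a)}.$$

**Ages $1\le t\le4^n$.** Put $a_j=2^{n-j}g(4^{n-j})$. We need a decomposition of $a$ with few parts at each depth.

Take a nearly optimal admissible decomposition, and replace its parts by their absolute values. Let $v^k$ be the sum of the parts whose least index lies in $[2^k,2^{k+1})$, and let $p_k$ be the sum of their $\ell^2$ norms. Then

$$a\le\sum_kv^k,\qquad\|v^k\|_2\le p_k,\qquad\|v^k\|_1\le2^{(k+1)/2}p_k,\qquad\sum_kp_k\le2 .$$

Rank the nonzero entries of $v^k$ in decreasing order. Give the entry of depth $j$ and rank $\varrho$ the *level*

$$q=\max\big(k,\ \lfloor\log_2\min(j,\varrho)\rfloor\big).$$

Level $q$ receives at most $2^{q+2}$ entries of $v^k$, all at depth at least $2^q$. If $q>k$, they all have rank at least $2^q$, so each is at most $2^{-q}\|v^k\|_1$. In either case their $\ell^2$ norm is at most $2^{(k+1-q)/2}p_k$. Split them into eight parts with at most $\lceil2^{q-1}\rceil$ entries each.

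Over all $k$ and $q$, the $\ell^2$ norms of these parts sum to $O(1)$. At most $8(q+1)$ parts have level $q$. Apply Lemma 9 to each nonzero part, normalized to unit length, with scales $l=n-j$. The total number of states is

$$O\Big(\sum_q(q+1)\,2^{\,n-2^{q-1}}\Big)=O(M).$$

Weight these components by the norms of their parts. For $t\le4^{l+1}$, their weighted curves sum to at least $c\,g(4^l)$. This is at least $c\,g(t)$ when $t\ge4^l$.

**Ages $t\le1$.** Use the two-state synapse with $S(t)=e^{-t}$.

**Joining the components.** Give the latch and the two-state synapse weight one each. Normalize all the weights to probabilities $P_\mu$, which costs a constant factor. Take the disjoint union of the components. At each event, with probability $\delta$, redraw the state from $\sum_\mu P_\mu\pi_\mu$, where $\pi_\mu$ is the stationary law of component $\mu$.

The resulting model is irreducible, has $O(M)$ states, and has memory curve

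$$(1-\delta)e^{-\delta t}\sum_\mu P_\mu\,S_\mu\big((1-\delta)t\big).$$

Take $\delta=1/(2\max_a\tau_a)$. Then $e^{-\delta t}\gtrsim1$ for $t\le4^n$, and $e^{-\delta t}e^{-t/(2\tau_a)}\ge e^{-t/\tau_a}$ for all $t$. Every component curve is nonnegative, so the three ranges together give $S(t)\gtrsim g(t)$ for all $t$. ∎
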